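# Price Stability with Many Sellers: When the Buy Box Admits a Symmetric Equilibrium under Bi-Log-Concave Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedler, Fu, Karlin and Tang study sellers who post visible prices to a buyer with an inspection cost. They show that two sellers presented alike have no pure equilibrium, and that the common prices sustainable by making one seller prominent form an interval, possibly empty. We determine when this interval is non-empty, for any number $m$ of sellers, any number $k<m$ of prominent positions, and any bi-log-concave value distribution. This class includes all log-concave densities. Under the standing assumptions of their model, a symmetric pure equilibrium can be implemented if and only if
$$mq^k\le 1+q+\dots+q^{m-1},$$
where $q$ is the probability that a value falls below the buyer's reservation value. Necessity holds without bi-log-concavity. Within this class, one Buy Box therefore sustains a common price at every admissible inspection cost exactly when $m\le3$, and in general $\lfloor m/2\rfloor$ positions are necessary and sufficient. Without prominence, we show that bi-log-concave values rule out all pure equilibria for every $m$. In contrast, for every $m\ge3$ some smooth distribution and some inspection cost admit one.

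## 1 Introduction

A buyer on an online platform sees prices at a glance, but needs effort to learn how well an offer suits her. She examines cheap offers first and often stops early. A very small price cut can then buy a seller a large gain in demand, and prices may fail to settle. The platform can respond through its presentation, by making some offers easier to examine and choosing these offers according to the prices.

**The Buy Box.** Friedler et al. (2025) model Amazon's Buy Box as one position that the buyer inspects for free, while each other seller costs $c$ to inspect. Their main characterization (their Theorem 4) says that the prices implementable at a symmetric equilibrium form an interval $T(c)=[t^*(c),\bar t(c)]$. Each endpoint is the value of an optimization over deviations, and a stable common price exists exactly when $t^*(c)\le\bar t(c)$. This leaves open which markets satisfy the inequality. Their examples have two sellers. So do their results that $T(c)$ grows with $c$ and that a plain presentation has no pure equilibrium. We show that the number of sellers matters, both with and without a Buy Box.

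**Our Contributions.** We keep their model and its assumptions: values are i.i.d. on $[V,V+1]$, the cost satisfies $0<c<\mathbf E[v]-V$, and $V\ge2$ in the results on prominence. We allow $k$ prominent positions, so their model is the case $k=1$. Let $q$ be the probability that a value is below the buyer's reservation value. It falls from $1$ to $0$ as $c$ grows.

Our main result (Theorem 3) decides whether the interval is empty. If $F$ and $1-F$ are both log-concave, where $F$ is the value distribution, then some common price is implementable if and only if
$$mq^k\le 1+q+\dots+q^{m-1}. \tag{$\star$}$$
The distribution enters only through $q$, and we give an implementable price by an explicit formula. For these distributions, one Buy Box always suffices for two or three sellers. For every $m$, existence is preserved when $c$ increases, and existence at all costs takes exactly $\lfloor m/2\rfloor$ positions.

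Condition $(\star)$ is necessary for every distribution. With $m\ge4$ sellers and one Buy Box, it forces $q<1/(m-2)$. No mechanism then has a symmetric equilibrium when the inspection cost is small, and in a large market a stable common price requires that the buyer rarely look past the Buy Box. We also show that the threshold mechanisms of Friedler et al. have no symmetric equilibrium once $m\ge3$ (Theorem 4).

For the plain presentation, we rule out all pure equilibria, symmetric or not, for any number of sellers with bi-log-concave values (Theorem 1). The two-seller theorem of Friedler et al. needs no shape restriction on $F$. We show that two is the only number of sellers for which this is possible: for each $m\ge3$ there is a market with a pure equilibrium at $m$ distinct prices (Theorem 2).

### Related Works

The closest work is Friedler et al. (2025). We take from it the model, the dictator and threshold mechanisms, and the reduction of implementability to dictator mechanisms. Chen, Huang and Lian (2025) use a similar reduction to characterize the prices implementable for two sellers when the search order depends on prices. Yang, Horel and Dahleh (2026) design smooth Buy Box rules for two sellers when only the featured offer sells. Lee and Li (2026) treat any number of sellers, with prices hidden until inspection and a platform that knows the buyer's values.

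The underlying market is that of Wolinsky (1986), with prices made visible. Armstrong, Vickers and Zhou (2009) and Armstrong and Zhou (2011) study prominence. It is well known that visible prices create an undercutting incentive that destroys symmetric pure equilibria; see Armstrong (2017). Choi, Dai and Kim (2018) recover pure equilibria when buyers have heterogeneous information before searching. Undercutting alone does not exclude profiles of distinct prices, which are the subject of our Theorems 1 and 2.

Two of our arguments start from ideas in frictionless oligopoly: generalized concavity of demand (Caplin and Nalebuff, 1991) and log-supermodularity of demand (Quint, 2014). They do not apply directly here, because demand jumps where prices cross.

### Organization

Section 2 gives the model. Section 3 treats plain presentations, Section 4 prominence mechanisms, and Section 5 welfare. The longer proofs are in the appendices.

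## 2 Model and Preliminaries

There are $m\ge2$ sellers, and we write $n=m-1$. Seller $i$ posts a visible price $p_i\ge0$ and maximizes expected revenue. A unit-demand buyer has i.i.d. values $v_i\sim F$, where $F$ is continuous and its support is the interval $[V,V+1]$, with $V>0$. She searches sequentially with free recall, must inspect a seller before buying, and may leave with utility $0$.

**Presentations.** Inspecting a prominent seller is free, and inspecting any other seller costs $c$. In the *plain presentation* nobody is prominent. Throughout, $0<c<\bar c:=\mathbf E[v]-V$. The reservation value $\theta\in(V,V+1)$ solves $\mathbf E[(v-\theta)^+]=c$. We put
$$q=F(\theta),\qquad \varepsilon=1-q,\qquad w_i=\min(v_i,\theta),$$
and write $v,w$ for generic copies of $v_i,w_i$. The map $c\mapsto q$ is a decreasing bijection from $(0,\bar c)$ to $(0,1)$.

**Optimal Sequential Search.** The buyer follows the index policy of Weitzman (1979). Its outcome has a static description.

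**Lemma 1** (Kleinberg, Waggoner and Weyl, 2016; Choi, Dai and Kim, 2018). *Let $\kappa_i=v_i-p_i$ if seller $i$ is prominent, and $\kappa_i=w_i-p_i$ otherwise. The buyer chooses an option with the largest $\kappa$, where leaving counts as $\kappa_0=0$. Her expected utility, net of inspection costs, is $\mathbf E[\max_{i\ge0}\kappa_i]$.*

The buyer breaks ties among sellers uniformly at random. Our non-existence proofs work for any tie-breaking rule. *Equilibrium* always means pure Nash equilibrium among the sellers.

**Bi-Log-Concavity.** Following Dümbgen, Kolesnyk and Wilke (2017), $F$ is *bi-log-concave* if $F$ and $1-F$ are log-concave. Equivalently, $F$ has a positive continuous density $f$ on $(V,V+1)$, on which $\rho:=f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. These two properties make $f$ bounded. We set $f=\rho=0$ outside $(V,V+1)$. Every distribution with a log-concave density is bi-log-concave (Bagnoli and Bergstrom, 2005).

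We use a standard property of the hazard rate order (see Shaked and Shanthikumar, 2007, Section 1.B), and include its proof.

**Lemma 2.** *Suppose $1-F$ is log-concave and $a<b$. Let $W\ge0$ be bounded and nondecreasing with $\mathbf E[W(w-b)]>0$, and let $h\ge0$ be nonincreasing on $\{W>0\}$. Then*
$$\frac{\mathbf E[(hW)(w-a)]}{\mathbf E[W(w-a)]}\le\frac{\mathbf E[(hW)(w-b)]}{\mathbf E[W(w-b)]}.$$

*Proof.* Let $A,B$ be the laws of $w-a,w-b$. Since $u\mapsto\Pr[w>u]$ is log-concave, $B(U')A(U)\le B(U)A(U')$ for upper half-lines $U'\subseteq U$. Fix an upper half-line $U$ with $B(U)>0$, and let $\xi=B(U)/A(U)$. Every upper half-line $U'$ satisfies $B(U'\cap U)\le\xi A(U'\cap U)$ and $B(U'\setminus U)\ge\xi A(U'\setminus U)$. Integrating over the superlevel sets of $W$ gives
$$\int_UW\,dB\le\xi\int_UW\,dA,\qquad \int_{U^c}W\,dB\ge\xi\int_{U^c}W\,dA.$$
So, after normalization, $W\,dA$ stochastically dominates $W\,dB$. ∎

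## 3 Pure Equilibria in Plain Presentations

**Theorem 1.** *If $F$ is bi-log-concave, then for every $m\ge2$, $V>0$ and $c\in(0,\bar c)$, the plain presentation has no equilibrium.*

The two-seller proof of Friedler et al. relies on the two demands summing to one, which fails when there is a third seller. We instead take any two sellers and let each move to just below the other's price. The product of the two deviation revenues exceeds the product of the two original revenues, so one of the sellers gains.

Some restriction on $F$ is needed as soon as there are three sellers.

**Theorem 2.** *For every $m\ge3$ and $V>0$, there are a distribution $F$ with a smooth positive density on $[V,V+1]$ and a cost $c\in(0,\bar c)$ for which the plain presentation has an equilibrium. Its $m$ prices are distinct.*

The construction starts from a frictionless market in which each marginal revenue depends, to first order, only on the sum of the prices. A small, rapidly oscillating change to the density then makes a chosen profile of distinct prices an equilibrium. The inspection cost is taken so small that overtaking a rival is not worth the price cut it requires.

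## 4 Prominence Mechanisms

In this section and the next, $V\ge2$ and $1\le k\le m-1$.

**Definition 1.** A *$k$-prominence mechanism* maps each price profile to a random set of at most $k$ prominent sellers. A price $t$ is *implementable* if $(t,\dots,t)$ is an equilibrium under some such mechanism. The set of implementable prices is $T_k(c)$.

### 4.1 The Dictator Mechanisms

**Definition 2.** The *Dictator-$t$* mechanism gives prominence to $k$ sellers chosen uniformly among those who post $t$, or to all of them if there are fewer than $k$.

When $k$ of a seller's $n$ rivals are prominent and all rivals post $t$, the largest of their values $\kappa_j+t$ has distribution function
$$H(u)=\begin{cases}F(u)^n,&u<\theta,\\ F(u)^k,&u\ge\theta.\end{cases}$$
For $x\ne0$, let $\mathcal D(x)=\mathbf E[H(w-x)]$. The next lemma carries the reduction of Friedler et al. (their Theorems 3 and 4) over to $k$ positions.

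**Lemma 3.** *A price $t\ge0$ is implementable if and only if*
$$(t+x)\,\mathcal D(x)\le t/m\qquad\text{for all }x\ne0. \tag{1}$$
*In that case $0<t\le2$, and Dictator-$t$ implements $t$.*

The constraints are linear in $t$, so $T_k(c)$ is a closed interval or is empty. For $k=1$ it is the set $T(c)$ of Friedler et al.

### 4.2 Implementable Prices

**Theorem 3.** *Let $V\ge2$, $1\le k\le m-1$ and $c\in(0,\bar c)$.*

*(a) For every $F$, if $(\star)$ fails, then $T_k(c)=\emptyset$.*

*(b) If $F$ is bi-log-concave and $(\star)$ holds, then $T_k(c)$ contains the price*
$$t^\circ=\frac{\mathbf E[F(w)^{m-1}]}{(m-1)\,\mathbf E[F(w)^{m-2}f(w)]},$$
*and $t^\circ\le\big(1+\frac12+\dots+\frac1{m-1}\big)^{-1}$.*

At a common price, the buyer passes over $j$ sellers with probability $q^j$. A seller who obeys the dictator has a uniformly random place in her search order. A seller who undercuts slightly loses prominence, but comes right after the $k$ prominent sellers. Condition $(\star)$ says that the second position is reached no more often than the first.

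Part (b) says that this is the only obstruction: a single price then deters deviations of every size. The difficulty lies in price cuts. A cut overtakes several rivals at once, $H$ is not log-concave when $k<n$, and there is no slack when $(\star)$ is tight. We bound the demand gained by overtaking separately, and show that it fits in the gap between an exponential curve and the equal-revenue curve.

**Corollary 1.** *Let $F$ be bi-log-concave.*

*(a) If $k\ge\lfloor m/2\rfloor$, then $T_k(c)\ne\emptyset$ for all $c\in(0,\bar c)$.*

*(b) If $k<\lfloor m/2\rfloor$, then $(\star)$ holds with equality at a unique $q_{m,k}\in(0,1)$, and $T_k(c)\neq\emptyset$ if and only if $q\le q_{m,k}$. The "only if" direction holds for every $F$.*

*(c) For $m\ge4$, we have $\frac1{m-1}<q_{m,1}<\frac1{m-2}$.*

**Example.** For four sellers and one Buy Box, $q_{4,1}=\sqrt2-1$. With $F=U[2,3]$ we have $c=(1-q)^2/2$ and $\bar c=1/2$. A common price is then implementable exactly when $c\ge3-2\sqrt2\approx0.172$.

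The hypothesis on $F$ in Theorem 3(b) cannot simply be dropped.

**Proposition 1.** *For every $m\ge2$ there is an $F$ such that $T_k(c)=\emptyset$ for all $k\le m-1$ and all sufficiently small $c$.*

### 4.3 Threshold Mechanisms

Let $k=1$. A *threshold mechanism* gives prominence to a uniformly random seller among those priced at or below a threshold, and to nobody if there is none. Call a mechanism *monotone* if a unilateral price cut never raises the probability that one of the cutting seller's rivals is prominent. Threshold mechanisms are monotone.

**Theorem 4.** *Let $V\ge2$, $k=1$ and $m\ge3$. For every $F$ and $c\in(0,\bar c)$, no monotone mechanism has a symmetric equilibrium.*

Friedler et al. show that threshold mechanisms reach the lowest implementable price whenever they implement any common price (their Corollary 2). By Theorem 4, this can happen only with two sellers. With more sellers, a single Buy Box sustains a common price only if it penalizes some price cuts.

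## 5 Analysis of Welfare and Surplus

Consumer surplus $\mathrm{CS}$ is the buyer's expected utility, and welfare $\mathrm{SW}$ is $\mathrm{CS}$ plus the sellers' revenue.

**Corollary 2.** *(a) If $k=1$ and $m\ge4$, then for every $F$, every symmetric equilibrium of every mechanism has $\mathrm{SW}<\mathbf E[v]+\frac1{m-2}$.*

*(b) If $k=\lfloor m/2\rfloor$ and $F$ is bi-log-concave, then for every $c\in(0,\bar c)$ some mechanism has a symmetric equilibrium with*
$$\mathrm{CS}\ge\mathbf E\Big[\max_{i\le k}v_i\Big]-\Big(1+\tfrac12+\dots+\tfrac1{m-1}\Big)^{-1}.$$

*Proof.* At a symmetric equilibrium price $t$, Lemmas 1 and 3 give $\mathrm{SW}=\mathrm{CS}+t=\mathbf E[\max_{i\ge1}(\kappa_i+t)]$. For $k=1$ this is at most $\mathbf E[\max(v,\theta)]\le\mathbf E[v]+q$, and Corollary 1 gives (a). For (b), use Dictator-$t^\circ$ and keep only the prominent sellers in the maximum. ∎

As $m$ grows, the bound in (a) tends to $\mathbf E[v]$, the welfare from a single seller. The bound in (b) tends to the highest possible value, $V+1$.

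## 6 Conclusion

For bi-log-concave values, one polynomial inequality decides whether prominence can sustain a common price. A single Buy Box does so at every admissible inspection cost for two or three sellers, and only at sufficiently high costs for four or more.

Our results on prominence concern symmetric equilibria, as does the characterization they sharpen. We have not determined whether one Buy Box can sustain asymmetric prices for bi-log-concave values when $(\star)$ fails. We also leave open whether, for such values and $m\ge3$, the intervals $T_1(c)$ are nested in $c$.

## A Omitted Proofs from Section 3

### Proof of Theorem 1

Suppose $\mathbf p$ is an equilibrium. A seller who posts $p\in(0,\theta-V)$ sells whenever their own value exceeds $\theta$ and all other values are below $\theta-p$. This event has positive probability, so all equilibrium prices and demands are positive.

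Label the sellers so that $a:=p_1\le b:=p_2$. Let $A$, $B$ and $R$ be the right-continuous distribution functions of $w-a$, $w-b$ and $\max(0,\kappa_3,\dots,\kappa_m)$. The demands of sellers 1 and 2 are at most $\int RB\,dA$ and $\int RA\,dB$, respectively. Put $W=RA$ and $u_0=\theta-b$. Since seller 2 has positive demand, $W(u_0)>0$.

**Equal prices.** Suppose $a=b$. With probability $\varepsilon^2R(u_0)>0$, we have $w_1=w_2=\theta$ and no option is strictly better than these two sellers. On this event, one of the two fails to sell with conditional probability at least $1/2$. Any price cut lets that seller win the whole event and keep all other sales, so a small cut is profitable. Hence $a<b$.

**Exchanging prices.** Seller 1 obtains demand at least $\int RB\,dB$ at any price below $b$. Seller 2 obtains at least $\int RA\,dA$ at any price below $a$. Equilibrium therefore requires
$$a\int RB\,dA\ge b\int RB\,dB,\qquad b\int RA\,dB\ge a\int RA\,dA.$$
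Let $\mathbf E_a$ and $\mathbf E_b$ denote expectation under the probability measures proportional to $W\,dA$ and $W\,dB$. Let $\ell=B/A$ on $\{A>0\}$. Multiplying the two inequalities gives
$$\mathbf E_a[\ell]=\frac{\int RB\,dA}{\int RA\,dA}\ge\frac{\int RB\,dB}{\int RA\,dB}\ge\mathbf E_b[\ell]. \tag{2}$$

Let $\delta=q-F(\theta-b+a)$, so that $A(u_0)=q-\delta>0$. For $u<u_0$ we have $\ell(u)=F(u+b)/F(u+a)$. This is nonincreasing because $F$ is log-concave, and it tends to $\ell_0:=q/(q-\delta)$ as $u\uparrow u_0$. Define $h=\ell$ below $u_0$ and $h=\ell_0$ on $[u_0,\infty)$. Then $h$ is nonincreasing. We claim that
$$\mathbf E_a[\ell]\le\mathbf E_a[h]\le\mathbf E_b[h]<\mathbf E_b[\ell],$$
which contradicts (2).

The middle inequality is Lemma 2. For the last one, $W\,dB$ is supported on $(-\infty,u_0]$ and has an atom at $u_0$, where $\ell(u_0)=1/(q-\delta)>\ell_0$.

The first inequality says that $\int_{[u_0,\infty)}R\,(\ell_0A-1)\,dA\ge0$. Both $R$ and $\ell_0A-1$ are nondecreasing, and $R\ge0$. By Chebyshev's association inequality, it suffices to show $\int_{[u_0,\infty)}(\ell_0A-1)\,dA\ge0$. The half-line has $dA$-mass $\varepsilon+\delta$, and
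$$\int_{[u_0,\infty)}A\,dA=\varepsilon+\delta\Big(q-\frac\delta2\Big)\ge(1-\delta)(\varepsilon+\delta).$$
Since $\ell_0(1-\delta)\ge1$, the claim follows. ∎

### Proof of Theorem 2

We work with values in $[0,\infty)$ and no outside option, and rescale at the end. For a distribution function $G$ with density $g$, a subscript $i$ means evaluation at $u+p_i$. Without inspection costs, seller $i$'s demand and marginal revenue are
$$D_i=\int g_i\prod_{j\ne i}G_j\,du,\qquad M_i=D_i-p_i\sum_{j\ne i}Q_{ij},$$
where
$$Q_{ij}=\int g_ig_jW_{ij}\,du,\qquad W_{ij}=\prod_{l\ne i,j}G_l.$$
Our densities will have bounded variation and be smooth except for a jump at $0$. Then $Q_{ij}$ is Lipschitz in $\mathbf p$, and at distinct prices
$$\partial_iQ_{ij}=\int g_jW_{ij}\,dg_i. \tag{3}$$

**Step 1: a frictionless market.** Let $\Gamma_0$ take the values $2\mp\sqrt2$ with probabilities $(2\pm\sqrt2)/4$. This is the two-point Gauss–Laguerre rule: its first three moments, $1,2,6$, are those of a standard exponential variable. For $x\neq0$, the function $\gamma\mapsto e^{-\gamma x}$ has positive fourth derivative. It therefore lies above its cubic Hermite interpolant at the two nodes, strictly so away from them. Integrating against the exponential law gives $\mathbf E[e^{-\Gamma_0x}]<1/(1+x)$ for $x>-1$, $x\ne0$.

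Put $\Gamma=1+\sqrt{1-1/m}\,(\Gamma_0-1)$, with values $0<\gamma_1<\gamma_2$. Then $\mathbf E[\Gamma]=1$ and $\mathbf E[\Gamma^2]=2-1/m$. Since $\Gamma$ is a convex combination of $\Gamma_0$ and $1$, convexity gives
$$(1+x)\,\mathbf E[e^{-\Gamma x}]<1\qquad(x\ge-1,\ x\ne0). \tag{4}$$

Define $G$ by $1-G(v)=\alpha e^{-\gamma_1v}+(1-\alpha)e^{-\gamma_2v}$ for $v\ge0$. The quantity $m\alpha\int e^{-\gamma_1v}\,dG^n(v)$ is continuous in $\alpha$, and equals $0$ at $\alpha=0$ and $1$ at $\alpha=1$. Choose $\alpha\in(0,1)$ so that it equals $\Pr[\Gamma=\gamma_1]$.

A seller who posts $1+x$ against rivals at $1$ has demand $d(x)=\int(1-G(v+x))\,dG^n(v)$. Since $d(0)=1/m$, we get $m\,d(x)=\mathbf E[e^{-\Gamma x}]$ for $x\ge0$. For $x<0$ the same relation holds with $\le$, because the formula for $1-G$ exceeds $1$ at negative arguments. By (4), $p\,d(p-1)$ has its unique maximum over $p\ge0$ at $p=1$, with value $1/m$. It tends to $0$ as $p\to\infty$.

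The only discontinuous terms in $\nabla Q_{ij}$ come from the jump of $g$. They are $g(0)g(p_j-p_i)\prod_{l\ne i,j}G(p_l-p_i)$ and the same expression with $i,j$ exchanged. Since $m\ge3$, they vanish as $\mathbf p\to\mathbf 1$. Thus $\nabla M_i$ has a limit at $\mathbf 1$, and the locally Lipschitz function $M_i$ is differentiable there.

We have $\partial_iM_i(\mathbf 1)=(\mathbf E[\Gamma^2]-2\mathbf E[\Gamma])/m=-1/m^2$. Translation invariance gives $M_i(t\mathbf 1)=(1-t)/m$. By symmetry, each other partial derivative at $\mathbf 1$ is also $-1/m^2$. Hence
$$M_i(\mathbf 1+\mathbf x)=-\frac1{m^2}\sum_jx_j+o(\|\mathbf x\|). \tag{5}$$
Fix $r\in(0,1/4)$ such that $\partial_iM_i\le-3/(4m^2)$ at all profiles of distinct prices in $I^m$, where $I=[1-r,1+r]$.

**Step 2: an oscillating perturbation.** Let $z_j=2^j$ and $N=2^{m+1}$. The differences $z_i-z_j$ with $i\ne j$ are distinct and nonzero modulo $N$. Fix nonzero smooth functions $\beta$ and $\chi$ with compact supports in $(0,1)$ and $(1,2)$, respectively. For $\mathbf s\in\mathbb R^m$ with $\|\mathbf s\|\le1$ and small $\eta>0$, put
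$$\Psi(v)=\sum_{\nu\in\mathbb Z}\sum_{j=1}^ms_j\,\beta(v-z_j-\nu N),\qquad \tilde G(v)=G(v)+\eta^{3/2}\chi(v)\Psi(v/\eta).$$
By the choice of the $z_j$, for $i\neq j$ the mean of $\Psi'(v+z_i)\Psi'(v+z_j)$ over a period is $s_is_jN^{-1}\int\beta'^2$.

Tildes denote quantities for $\tilde G$. All estimates below are uniform in $\mathbf s$ as $\eta\to0$. The function $\phi=\tilde g-g$ is supported in $(1,2)$ and satisfies
$$\phi(v)=\eta^{1/2}\chi(v)\Psi'(v/\eta)+O(\eta^{3/2}),\qquad \phi=O(\|\mathbf s\|\eta^{1/2}),\qquad \phi'=O(\|\mathbf s\|\eta^{-1/2}).$$
In particular, $\tilde g>0$ on $[0,\infty)$ for small $\eta$. By (3) and integration by parts,
$$\partial_i\tilde Q_{ij}-\partial_iQ_{ij}=\int(\tilde g_j\tilde W_{ij}-g_jW_{ij})\,dg_i-\int\phi_i\,d(g_j\tilde W_{ij})+\int\phi_i'\phi_j\tilde W_{ij}\,du.$$
The first two terms are $O(\eta^{1/2})$, and the third is $O(\|\mathbf s\|^2)$. Also $\tilde Q_{ij}-Q_{ij}=O(\eta^{1/2})$. We can therefore fix a small $\sigma>0$ such that, for $\mathbf s$ near $\sigma\mathbf 1$ and all small $\eta$,
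$$\partial_i\tilde M_i\le-\frac1{2m^2}\quad\text{at all profiles of distinct prices in }I^m. \tag{6}$$

Let $C=N^{-1}\big(\int\beta'^2\big)\big(\int\chi^2G^{m-2}\big)>0$. Choose $\zeta$ so that $-m^{-2}\sum_j(z_j+\zeta)=Cn\sigma^2$. The candidate prices are
$$p_i^\eta=1+\eta(z_i+\zeta).$$
At these prices $\tilde D_i=D_i+O(\eta^{3/2})$, because changing one seller's distribution function by at most $\xi$ changes any demand by at most $\xi$.

In $\tilde Q_{ij}$, replacing $\tilde W_{ij}$ by $W_{ij}$ costs $O(\eta^{3/2})$. The terms linear in $\phi$ are $O(\eta^{3/2})$ by integration by parts. Averaging over periods shows that the quadratic term $\int\phi_i\phi_jW_{ij}\,du$ equals $\eta Cs_is_j+o(\eta)$. Together with (5), this gives
$$\frac{\tilde M_i(\mathbf p^\eta)}\eta\longrightarrow\Phi_i(\mathbf s):=C\Big(n\sigma^2-s_i\sum_{j\ne i}s_j\Big). \tag{7}$$

**Step 3: the inspection cost.** Let $\Theta=1/\eta$. Hats denote quantities when each value $X_i\sim\tilde G$ is replaced by $\min(X_i,\Theta)$. Put $\tau=e^{-\gamma_1\Theta}$, so that $\tau=o(\eta^2)$. At all prices and under any tie-breaking rule,
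$$|\hat D_i-\tilde D_i|\le m(1-G(\Theta))\le m\tau.$$

At distinct prices in $I^m$, the first two derivatives of $\hat D_i-\tilde D_i$ are also $O(\tau)$. To see this, write both demands as integrals over $X_i=v$. The integrands agree for $v<\Theta-1$. On the remaining range, $\tilde G=G$ at every argument that occurs. Split that range at $\Theta$ and at the points $\Theta+p_i-p_j$, whose order is locally constant. Each piece has endpoints affine in $\mathbf p$ (or infinite), and its integrand is $g(v)$ times a smooth function with bounded derivatives. The bound follows since $g,g'=O(e^{-\gamma_1v})$.

Thus (7) also holds for $\hat M_i$. We have $\Phi(\sigma\mathbf 1)=0$, and the Jacobian there is
$$J=-C\sigma\big((m-2)\,\mathrm{Id}+\mathbf 1\mathbf 1^{\top}\big),$$
which is invertible since $m\ge3$. The map $\mathbf s\mapsto\mathbf s-J^{-1}\Phi(\mathbf s)$ sends a small closed ball around $\sigma\mathbf 1$ into the concentric ball of half the radius. So for small $\eta$, the continuous map $\mathbf s\mapsto\mathbf s-J^{-1}\hat M(\mathbf p^\eta)/\eta$ sends the ball into itself. Brouwer's theorem gives an $\mathbf s$ with $\hat M_i(\mathbf p^\eta)=0$ for all $i$. Fix this $\mathbf s$.

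**Step 4: global optimality.** Let seller $i$ deviate from $p_i^\eta$ to $p$, with $\eta$ small.

- *Case $|p-p_i^\eta|\le\eta$.* The candidate prices are at least $2\eta$ apart, so no rival's price lies in this range. By (6) and Step 3, revenue is concave on it, with zero derivative at $p_i^\eta$.
- *Case $|p-p_i^\eta|>\eta$ and $p\in I$.* The uncapped revenue has Lipschitz derivative $\tilde M_i$, which satisfies (6) and is $O(\tau)$ at $p_i^\eta$. So the deviation lowers it by at least $\eta^2/(4m^2)-O(\tau)$. Capping changes revenues by $O(\tau)$, so the deviation is unprofitable.
- *Case $p\notin I$.* Revenue converges to $p\,d(p-1)$ uniformly on bounded sets, and it is at most $p(1-G(p-2))$ for $p\ge4$. By Step 1 it stays below a constant smaller than $1/m$. Revenue at $p_i^\eta$ tends to $1/m$.

Hence $\mathbf p^\eta$ is an equilibrium of the capped market.

Finally, let $X$ have distribution function $\tilde G$ on $[0,\Theta]$. Place its remaining mass on $(\Theta,\Theta+1]$ so that its density is smooth and positive. Let $F$ be the law of $V+X/(\Theta+1)$, and choose $c\in(0,\bar c)$ so that $\theta=V+\Theta/(\Theta+1)$. For small $\eta$, the prices $\mathbf p^\eta/(\Theta+1)$ are below $V$, so the buyer purchases after any unilateral deviation. By Lemma 1, the relevant demands are those of the capped market, and these prices form an equilibrium. ∎

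## B Omitted Proofs from Section 4

Write $S_j(u)=1+u+\dots+u^{j-1}$, with $S_0=0$. Condition $(\star)$ reads $mq^k\le S_m(q)$.

### Proof of Lemma 3

Suppose $(t,\dots,t)$ is an equilibrium of some mechanism, and take a seller with demand at most $1/m$. If $t\ge V+1$, nobody sells, whereas posting $V$ sells surely. If $2<t<V+1$, posting $t-1$ sells surely and earns $t-1>t/m$. Hence $t\le2\le V$, and the outside option is irrelevant after any unilateral deviation.

Prominence can only raise a seller's $\kappa$. So the deviator's demand is smallest when they are not prominent and $k$ rivals are. The only possible atom of $H$ or of $w$ is at $\theta$, so for $x\ne0$ ties have probability zero. This smallest demand at price $t+x$ is therefore $\mathcal D(x)$. This proves (1), which is trivial for $x<-t$.

Conversely, suppose (1) holds. Since $\mathcal D(-1)=1$, we get $t\le m/(m-1)\le2$. Since $\mathcal D(x)>0$ for small $x>0$, we get $t>0$. Under Dictator-$t$, each seller earns $t/m$ at the common price, and a deviator has demand exactly $\mathcal D(x)$. ∎

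### Proof of Theorem 3(a)

As $x\uparrow0$,
$$\mathcal D(x)\downarrow\mathcal D(0^-)=\mathbf E[H(w)]=\frac{q^m}m+\varepsilon q^k=\frac1m+\frac\varepsilon m\big(mq^k-S_m(q)\big). \tag{8}$$
If $(\star)$ fails, this limit exceeds $1/m$, and (1) fails for every $t>0$. ∎

### Proof of Theorem 3(b)

Let $F$ be bi-log-concave, and define
$$L(x)=\mathbf E[F(w-x)^n],\qquad \lambda=\frac1{t^\circ}=\frac{\mathbf E[n\rho(w)F(w)^n]}{\mathbf E[F(w)^n]}.$$
Since $w\le\theta$ and $\rho$ is nonincreasing,
$$\lambda\ge n\rho(\theta). \tag{9}$$
We need three lemmas. The first is an instance of the closure of increasing hazard rates under convolution (Barlow, Marshall and Proschan, 1963).

**Lemma 4.** *For all real $x$, $L(x)\le L(0)e^{-\lambda x}$.*

*Proof.* The function $L$ is Lipschitz, positive for $x<\theta-V$, and zero otherwise. Except at two nonzero points at most, $-L'(x)=\mathbf E[(n\rho F^n)(w-x)]$. Lemma 2, with $W=F^n$ and $h=n\rho$, shows that $-L'/L$ is nondecreasing where $L>0$. So $\log L$ is concave, and its slope at $0$ is $-\lambda$. ∎

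**Lemma 5.** *For all $u$, $f(u)\,S_n(F(u))\le\lambda$.*

*Proof.* For $v>\theta$, (9) gives $n\rho(v)-\lambda\le n\rho(\theta)-\lambda\le0$, while $F(v)^n\ge q^n$. Hence
$$\mathbf E[F(v)^n(n\rho(v)-\lambda)]\le\mathbf E[F(w)^n(n\rho(w)-\lambda)]=0,$$
that is, $\lambda\ge m\int f\,dF^n$.

Fix $u\in(V,V+1)$ and let $a=F(u)$. The monotonicity of $f/F$ and of $f/(1-F)$ gives
$$f(v)\ge f(u)\min\Big\{\frac{F(v)}a,\frac{1-F(v)}{1-a}\Big\}\quad\text{for all }v.$$
Therefore
$$\frac{\lambda}{f(u)}\ge\frac ma\int_0^ab\,d(b^n)+\frac m{1-a}\int_a^1(1-b)\,d(b^n)=na^n+\frac{1-ma^n+na^m}{1-a}=S_n(a).\qquad∎$$

**Lemma 6.** *If $(\star)$ holds, then $m\,\mathcal D(-y)\le e^{\lambda y}\cosh(\lambda y)$ for all $y>0$.*

*Proof.* Put $z=\lambda y$, $\delta=q-F(\theta-y)$ and $P(a)=a^kS_{n-k}(a)$. Since $a^k-a^n=(1-a)P(a)$,
$$\mathcal D(-y)=L(-y)+\mathbf E\big[P(F(w+y))\,(1-F(w+y))\,\mathbb I[w\ge\theta-y]\big]. \tag{10}$$
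The second term is the demand gained by overtaking rivals who are not prominent. We bound its two factors in turn.

Log-concavity of $F$ and (9) give $F(w+y)\le F(\theta+y)\le qe^{z/n}$. The polynomial $P$ has nonnegative coefficients and degree less than $n$, so
$$P(F(w+y))\le P(q)e^z.$$

For $w\ge\theta-y$, log-concavity of $1-F$ gives
$$\frac{1-F(w+y)}{1-F(w)}\le\frac{1-F(\theta)}{1-F(\theta-y)}=\frac\varepsilon{\varepsilon+\delta}.$$
Counting the atom of $w$ at $\theta$ separately, we obtain
$$\mathbf E\big[(1-F(w+y))\,\mathbb I[w\ge\theta-y]\big]\le\frac\varepsilon{\varepsilon+\delta}\Big(\frac{(\varepsilon+\delta)^2-\varepsilon^2}2+\varepsilon^2\Big)=\varepsilon^2+\frac{\varepsilon\delta^2}{2(\varepsilon+\delta)}.$$

Now $L(0)=q^m/m+\varepsilon q^n$, so (8) and $(\star)$ give $L(0)+P(q)\varepsilon^2=\mathcal D(0^-)\le1/m$. Substituting these bounds and Lemma 4 into (10) yields
$$m\,\mathcal D(-y)\le e^z\Big(1+mP(q)\frac{\varepsilon\delta^2}{2(\varepsilon+\delta)}\Big). \tag{11}$$

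It remains to bound the last term by $\cosh z-1$. Write $S=S_n(q)$. Using $(\star)$ a second time,
$$mP(q)=mq^kS_{n-k}(q)\le S_{n+1}(q)S_{n-1}(q)=S^2-q^{n-1}\le S^2.$$
Also $\varepsilon S=1-q^n\le1$, so $\varepsilon/(\varepsilon+\delta)\le1/(1+S\delta)$. Thus
$$mP(q)\frac{\varepsilon\delta^2}{2(\varepsilon+\delta)}\le\frac{(S\delta)^2}{2(1+S\delta)}. \tag{12}$$

We have $1/S_n(a)=1-a+a^n/S_n(a)$, and $a^n/S_n(a)$ is increasing in $a$. So $1/S_n(a)\le1/S+q-a$ for $0\le a\le q$. Integrating Lemma 5 over $[\theta-y,\theta]$ gives
$$z\ge\int_{q-\delta}^qS_n(a)\,da\ge\int_{q-\delta}^q\frac{da}{1/S+q-a}=\log(1+S\delta).$$
The right side of (12) is increasing in $S\delta$, so it is at most $(e^z-1)^2/(2e^z)=\cosh z-1$. With (11), this proves the lemma. ∎

We now verify (1) at $t^\circ=1/\lambda$.

*Price increases.* For $x>0$ we have $w-x<\theta$, so $\mathcal D(x)=L(x)$. Also $L(0)\le\mathbf E[F(v)^n]=1/m$. By Lemma 4,
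$$(t^\circ+x)\mathcal D(x)\le\frac{t^\circ}m(1+\lambda x)e^{-\lambda x}\le\frac{t^\circ}m.$$

*Price cuts.* Let $x=-y<0$ and $z=\lambda y$. If $z\ge1$, the left side of (1) is nonpositive. If $z<1$, then $e^z\cosh z\le e^{z+z^2/2}\le1/(1-z)$. By Lemma 6,
$$(t^\circ-y)\mathcal D(-y)=t^\circ(1-z)\mathcal D(-y)\le\frac{t^\circ}m.$$

By Lemma 3, $t^\circ\in T_k(c)$. Finally, integrating Lemma 5 over $[V,V+1]$ gives $\lambda\ge\int_0^1S_n(a)\,da=1+\frac12+\dots+\frac1n$. ∎

### Proof of Corollary 1

Let $\psi(x)=\sum_{j=0}^{m-1}e^{(j-k)x}$. Condition $(\star)$ says that $\psi(\log q)\ge m=\psi(0)$. The function $\psi$ is strictly convex, tends to infinity as $x\to-\infty$, and has $\psi'(0)=m\big(\frac{m-1}2-k\big)$.

If $k\ge(m-1)/2$, that is, $k\ge\lfloor m/2\rfloor$, then $\psi>m$ on $(-\infty,0)$. Otherwise $\psi-m$ has exactly one negative zero. It is positive to the left of that zero, and negative between it and $0$. Theorem 3 now gives (a) and (b).

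For (c), at $q=1/(m-1)$ we have $mq=1+q<S_m(q)$. At $q=1/(m-2)$ we have
$$mq(1-q)=\frac{m(m-3)}{(m-2)^2}\ge1>1-q^m,$$
so $mq>S_m(q)$. ∎

### Proof of Proposition 1

For $0<\eta<1/4$, spread mass $\frac12-\eta$ uniformly on each of $[V,V+\eta]$ and $[V+1-\eta,V+1]$, and the rest uniformly in between. For all small $c$ we have $\theta\ge V+1-\eta$. Then, for every $k$,
$$\mathcal D(\tfrac12)\ge(\tfrac12-\eta)^m,\qquad \mathcal D(-\eta)\ge\tfrac12-\eta+(\tfrac12-\eta)^m.$$
By (1), the first bound forces $t\ge\frac m2(\frac12-\eta)^m$. Also by (1), $t\,(\mathcal D(-\eta)-1/m)\le\eta$, so the second bound forces $t=O(\eta)$. These requirements are incompatible for small $\eta$. ∎

### Proof of Theorem 4

Suppose $(t,\dots,t)$ is an equilibrium. By Lemma 3, $0<t\le V$, so the demands sum to $1$. Let $y_i$ be the probability that a rival of seller $i$ is prominent. Since at most one seller is prominent, $\sum_iy_i\le m-1$.

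Let seller $i$ cut their price by any amount. If a rival is then prominent, seller $i$'s demand is at least $q^m/m+\varepsilon q$, by (8). If no rival is prominent, seller $i$ sells whenever $v_i\ge\theta$, and also whenever $v_i<\theta$ is the highest value. The demand is then at least $q^m/m+\varepsilon$. By monotonicity, the demand after the cut is at least
$$\frac{q^m}m+\varepsilon(1-\varepsilon y_i).$$
These bounds do not depend on the size of the cut. Their sum over $i$ is at least
$$q^m+\varepsilon\big(1+(m-1)q\big)>q^m+\varepsilon S_m(q)=1,$$
where the strict inequality uses $m\ge3$. So some seller's bound exceeds their equilibrium demand, and that seller gains from a small enough cut. ∎
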